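# Structure learning with fewer score evaluations: Bregman scores, random blocks, and secret sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed acyclic graph (DAG) on $d$ variables with equal Bregman information can be learned by greedy search from $O(d^2)$ evaluations of a local score. Each evaluation is a regression, so we ask how many are really needed. Up to logarithmic factors, the answer is $d^{2-\Theta(1/k)}$, where $k$ is the maximum in-degree. We give an algorithm that uses $\tilde O(d^{2-1/(k+1)})$ evaluations, with the same identifiability assumptions and score accuracy as greedy search. Conversely, every randomized algorithm needs $\tilde\Omega(d^{2-12/(k+1)})$ evaluations just to find a topological sort. Without a bound on the in-degree it needs $\Omega(d^2)$, so greedy search is then optimal. The lower bounds hold for every Bregman score with exact evaluations, and for Gaussian additive noise models with evaluations of any fixed accuracy.

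## 1 Introduction

Score-based algorithms for learning a DAG see the distribution through local scores, which measure how well one variable is predicted by a set of others. In nonparametric models each local score requires its own regression. The number of score evaluations is therefore a natural measure of cost, and it does not depend on the regression method.

Rajendran, Kivva, Gao and Aragam [13] use this measure for their greedy forward-backward search (GFBS). They show that GFBS recovers the DAG whenever all variables have the same Bregman information given their parents and no edge is superfluous. It makes $O(d^2)$ evaluations, whereas exact search makes exponentially many. The count is quadratic even for a path, because every remaining vertex is scored again each time a vertex is added to the sort.

In this paper we ask whether quadratically many evaluations are necessary. For a sparse graph one might hope to find each parent by binary search, and finish after about $d\log d$ evaluations. The obstacle is that a low score has two possible explanations: the conditioning set may contain the parents, or it may contain informative descendants. We show that this ambiguity can be partly overcome, and that in the worst case it rules out anything close to binary search.

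**Contributions.** Let $k$ bound the in-degree. The out-degree is unrestricted.

- We give a polynomial-time algorithm that recovers the DAG from $O(k\,d^{2-1/(k+1)}\log^2 d)$ evaluations (Theorem 3.1). It assumes neither faithfulness nor a functional form.
- We show how to realize linear secret sharing schemes as tables of Bregman scores (Lemma 4.2).
- We prove that a topological sort requires $\Omega(d^2)$ evaluations in general (Theorem 5.1), and $\Omega(d^{2-12/(k+1)}/\log^4 d)$ for in-degree $k$ (Theorem 5.2).

Thus GFBS can be improved by a power of $d$ for every fixed $k$, but only by logarithmic factors once $k\ge\log d$.

**Previous work.** Top-down order search under equal variances is due to Chen, Drton and Wang [3] for linear models, and to Gao, Ding and Aragam [5] for nonparametric ones. These methods, GFBS, and the recent method of [15] all evaluate quadratically many scores in the worst case. Bounded in-degree has been used to save samples, at the price of $d^{O(k)}$ regressions [3, 6]. Linear models also admit bottom-up algorithms [3, 7], discussed in Section 2. To our knowledge, neither a subquadratic algorithm nor a lower bound of order $d^{1+\Omega(1)}$ for order search was known under the assumptions of [13].

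Query complexity has been studied for other oracles, including conditional independence tests [4], path queries [2] and covariance entries [10]. Closest in spirit is the work of Bals, Tinca and Nazari [1], who sort a simple DAG with $O(d^{3/2}\sqrt{\log d})$ cut queries. A cut value is a sum over edges. Scores have no such structure, and Theorem 5.1 shows that the analogous result fails for them.

Our algorithm borrows cover-free families from group testing [9] and watched literals from SAT solving [11]. The lower bounds use additive secret sharing [8], path copying in persistent trees [14], and the technique of revealing a hidden chain gradually, as in [12].

## 2 Background

Let $X=(X_1,\dots,X_d)$ be Markov with respect to a DAG $W$ on $[d]$. Write $\mathrm{pa}(i)$ for the parents of $i$ and $\mathrm{nd}(i)$ for its non-descendants other than $i$. Let $\phi$ be strictly convex and differentiable on an open interval, with $X_i$ and $\phi(X_i)$ integrable. For $A\subseteq[d]\setminus\{i\}$, the *local Bregman score* is the expected conditional Bregman information
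$$S(i\mid A)=\mathbb E\,\phi(X_i)-\mathbb E\,\phi\big(\mathbb E[X_i\mid X_A]\big).$$
For $\phi(x)=x^2$ this is $\mathbb E\operatorname{var}(X_i\mid X_A)$. By Jensen's inequality, enlarging $A$ cannot increase it.

**Assumption 2.1.** There are $\tau,\Delta>0$ such that, for every $i$,

(a) $S(i\mid \mathrm{pa}(i))=\tau$;

(b) $S(i\mid A)\ge\tau+\Delta$ whenever $A\subseteq\mathrm{nd}(i)$ and $\mathrm{pa}(i)\not\subseteq A$.

These are Assumptions 4.4 and 4.3 of [13]. We call a model that satisfies them *admissible*.

**Definition 2.2.** An *$\eta$-oracle* is a function $\hat S$ with $|\hat S(i\mid A)-S(i\mid A)|\le\eta\Delta$ for all $i$ and $A$. An algorithm is given $d$, $k$ and $\Delta$, and accesses the model only through adaptive *queries* $(i,A)$, each of which evaluates $\hat S(i\mid A)$.

**Top-down algorithms.** Let $\eta<1/4$. This accuracy suffices for GFBS with tolerance $\Delta/2$. Since $\min_iS(i\mid\emptyset)=\tau$, the estimate $\hat\tau=\min_i\hat S(i\mid\emptyset)$ has error less than $\Delta/4$. Say that $A$ *passes* for $i$ if $\hat S(i\mid A)\le\hat\tau+\Delta/2$, and *fails* otherwise. Then:

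- **(T1)** If $\mathrm{pa}(i)\subseteq A$, then $A$ passes.
- **(T2)** If $A\subseteq\mathrm{nd}(i)$ and $A$ passes, then $\mathrm{pa}(i)\subseteq A$.

Top-down algorithms condition only on non-descendants, so their tests are never ambiguous.

**Bottom-up algorithms.** Suppose that scores are exact, and that $S(j\mid U\setminus\{j\})<\tau$ whenever an ancestral set $U$ contains a child of $j$. This holds in linear models with equal error variances, and it underlies the bottom-up algorithms of [3, 7]. One query then decides whether $j$ is a sink of $U$, and binary search finds the parents of a sink. After a sink is removed, only its parents can become new sinks. So $O(kd\log d)$ queries suffice.

Assumption 2.1 does not imply this extra property. For example, a child may depend only on the absolute value of a symmetrically distributed parent. Our results concern the general case.

**Notation.** We write $\log$ for the base 2 logarithm and $\ln$ for the natural one. Bits are added modulo 2. All implied constants are absolute.

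## 3 The block elimination algorithm

Each vertex $j$ keeps a list of random sets, called *blocks*, and discards those found to fail. By (T1), blocks containing $\mathrm{pa}(j)$ are never discarded. With enough blocks, any vertex common to all survivors is therefore a true parent. A block can also survive because it contains descendants of $j$, so we delete descendants from the conditioning sets as we discover them.

It would be too costly to retest every block after each discovery, so we retest only a few. The *core* of a list is obtained by scanning it once and dropping each block whose removal leaves the intersection of the remaining blocks unchanged. It is a minimal sublist with the same intersection. For vertex $j$, the empty intersection means $[d]\setminus\{j\}$.

> **Algorithm 1: Block elimination**
>
> Set $p=d^{-1/(k+1)}$ and $b=\lceil 8pd\ln d\rceil$. For each $j$, set $P_j=\emptyset$ and draw a list $\mathcal B_j$ of $b$ blocks. Each block contains each vertex other than $j$ independently with probability $p$.
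>
> Repeat the following round until no $P_j$ changes:
>
> 1. For each $j$, let $U_j$ be the set of vertices other than $j$ that cannot be reached from $j$ in the graph with parent sets $(P_i)$.
> 2. For each $j$: while the core of $\mathcal B_j$ has a block $B$ such that $B\cap U_j$ fails for $j$, delete the first such block from $\mathcal B_j$.
> 3. For each $j$, set $P_j=\bigcap_{B\in\mathcal B_j}B$.
>
> Return $(P_j)$. Store all answers, so that no query is repeated.

**Theorem 3.1.** *Let $d\ge9$ and $1\le k\le\log d-1$. Consider an admissible model of in-degree at most $k$ and an $\eta$-oracle with $\eta<1/4$. With probability at least $1-3d^{-2}$, Algorithm 1 returns $W$ after*
$$O\big(k\,d^{\,2-1/(k+1)}\log^2 d\big)$$
*queries. The rest of its computation takes polynomial time.*

For larger $k$, GFBS already meets this bound. The proof is in Appendix A. We add three remarks.

1. The proof uses only (T1) and (T2). On all other sets the test may behave arbitrarily.
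2. Each regression uses part of one block, and blocks have expected size below $d^{1-1/(k+1)}$. GFBS conditions on up to $d-1$ variables.
3. At the cost of another factor $k$, the bound $k$ need not be known. Try $k'=1,2,\dots$, stopping each run at its budget. Accept an output if it is acyclic, has in-degree at most $k'$, and each $P_j$ passes for $j$. Induction along its topological sort, using (T2), gives $\mathrm{pa}(j)\subseteq P_j\subseteq\mathrm{nd}(j)$. Then $u\in P_j$ is a parent exactly when $P_j\setminus\{u\}$ fails.

## 4 Bregman scores from secret sharing

For lower bounds we need admissible models in which we control the score of every set, including sets that contain descendants.

**Definition 4.1.** A *parity network* on $W$ gives each vertex a *content* $Y_i=(R_i,G_i)$. Here $R_i$ is a vector of fresh independent uniform bits, and $G_i$ is an $\mathbb F_2$-linear function of the parents' contents. For each edge $u\to i$, the vector $R_u$ includes an *edge bit* $e_{ui}$, which no child other than $i$ reads. The vector $G_i$ includes the *secret*
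$$s_i=\sum_{u\in\mathrm{pa}(i)}e_{ui}.$$
A set $A\not\ni i$ *opens* $i$ if $s_i$ is a function of $Y_A$.

By linearity, if $A$ does not open $i$, then $s_i$ is uniform and independent of $Y_A$.

**Lemma 4.2.**

(a) *For every $\phi$ there are $\tau,\Delta>0$ with the following property. Every parity network on $W$ yields a finite-valued admissible model on $W$ with*
$$S(i\mid A)=\tau+\Delta\cdot\mathbf 1\{A\text{ does not open }i\}.$$

(b) *Let $\phi(x)=x^2$ and $\eta>0$. Every parity network on $W$ yields an admissible model $X_i=f_i(X_{\mathrm{pa}(i)})+Z_i$, with i.i.d. Gaussian noise and $\Delta=1/2$, for which $\mathbf 1\{A\text{ does not open }i\}$ is an $\eta$-oracle.*

In (a), the conditional mean of $X_i$ encodes the secret. The rest of the content is stored in the magnitude of a symmetric noise term, where it helps to predict other variables without affecting the conditional mean of $X_i$. The proof is in Appendix B.

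## 5 Query complexity

The next two theorems hold in each of the following settings:

- any fixed $\phi$, finite-valued admissible models, and exact scores;
- $\phi(x)=x^2$, admissible models with i.i.d. additive Gaussian noise, and $\eta$-oracles for any fixed $\eta>0$.

A randomized algorithm *sorts* a class of models if, for every model and permitted oracle, it returns a topological sort of $W$ with probability at least $1/2$.

**Theorem 5.1 (Unbounded in-degree).** *Sorting admissible models requires $\Omega(d^2)$ queries.*

**Theorem 5.2 (Bounded in-degree).** *For every $k\ge1$, sorting admissible models of in-degree at most $k$ requires $\Omega\big(d^{\,2-12/(k+1)}/\log^4d\big)$ queries.*

**Corollary 5.3.** *For every $\phi$ and $0\le\eta<1/4$, the randomized query complexity of learning admissible models of in-degree at most $k$ is $d^{2-\Theta(1/k)}$, up to logarithmic factors. Without a degree bound it is $\Theta(d^2)$, which GFBS attains.*

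Both proofs arrange that a typical small set fails because it misses a parent, while a typical large set passes because it contains a descendant. The answer is then predictable unless the queried vertex lies near an end of the undiscovered part of the order.

Sparse graphs pose two further difficulties. First, whether a set opens a vertex must depend on the size of the set, although each vertex reads only $k$ others. We distribute the necessary keys along a long hidden chain. Second, removing a sink exposes only $k$ parents, which suggests that the next sink is easy to find. We route the ancestors of that sink through a persistent binary tree, so that its removal leaves many equally likely candidates. The proofs are in Appendices C–E.

## 6 Discussion

Under the assumptions that justify GFBS, its quadratic number of evaluations is optimal in general and can be reduced by a power of $d$ for bounded in-degree. The saving comes from conditioning on sets that may contain descendants, which top-down algorithms never do.

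We have not determined the exact exponent. The constants 1 and 12 in Theorems 3.1 and 5.2 differ, and the stated lower bound is superlinear only for $k\ge12$. The lower bounds apply to algorithms that see only scores. Their instances have very large alphabets or irregular regression functions, so smooth models may be easier. Finally, our results treat score accuracy as given and make no claim about sample size.

# Supplementary material

## A Proof of Theorem 3.1

The hypotheses give $p\le1/2$ and $b\le d^2$. The sets $P_j$ only grow, so there are at most $d^2$ rounds and the running time is polynomial. The events below concern the initial lists.

**Correctness.** Let $\mathcal E_1$ be the event that, for every $j$ and every $x\notin\mathrm{pa}(j)\cup\{j\}$, some block of $j$ contains $\mathrm{pa}(j)$ and misses $x$. Since $p^{k+1}d=1$,
$$\mathbb P(\mathcal E_1^c)\le d^2\exp(-bp^k/2)\le d^{-2}.$$

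On $\mathcal E_1$, the inclusions $P_j\subseteq\mathrm{pa}(j)$ hold throughout. Indeed, while they hold we have $U_j\supseteq\mathrm{nd}(j)\supseteq\mathrm{pa}(j)$. By (T1), no block containing $\mathrm{pa}(j)$ is deleted, so the inclusions still hold after step 3.

Suppose the output is wrong. Choose $j$ with $P_j\ne\mathrm{pa}(j)$ whose descendants all have correct parent sets. In the last round, $U_j=\mathrm{nd}(j)$ and $B\cap U_j$ passes for every block $B$ of the final core. By (T2), all these blocks contain $\mathrm{pa}(j)$. So does their intersection $P_j$, a contradiction.

**Cores are small.** Put $w=4(k+1)$. Let $\mathcal E_2$ be the event that no $w$ blocks from one list have $w$ vertices in common. Then
$$\mathbb P(\mathcal E_2^c)\le d\,b^wd^wp^{w^2}\le d^{1-w}\le d^{-2}.$$
By minimality, each core block $B$ misses some vertex $x_B$ that lies in all the other core blocks. These vertices are distinct. In a core of size at least $2w$, any $w$ blocks would contain the vertices $x_B$ of $w$ others. So on $\mathcal E_2$ every core has fewer than $2w$ blocks.

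**Core blocks change rarely.** Fix $j$. Consider an auxiliary run, continued indefinitely, that performs steps 2 and 3 only for the proper descendants of $j$. Order $[d]\setminus\{j\}$ by the round in which each vertex leaves $U_j$ in this run. Break ties by label, and put vertices that never leave last. This order $\prec_j$ depends only on the lists of the proper descendants, so it is independent of $\mathcal B_j$.

On $\mathcal E_1$, the real run finds only true edges. Paths starting at $j$ or at one of its descendants then use only edges into proper descendants of $j$. By induction on rounds, the two runs agree on these descendants and have the same sets $U_j$.

For a block $B$ of $j$ and an interval $I$ of $\prec_j$, independence gives $\mathbb E[e^{|B\cap I|}\mid\prec_j]\le e^{2p|I|}$. Let $\mathcal E_3$ be the event that
$$|B\cap I|\le2p|I|+7\ln d$$
for all $j$, $B$ and $I$. Markov's inequality gives $\mathbb P(\mathcal E_3^c)\le d\cdot b\cdot d^2\cdot d^{-7}\le d^{-2}$.

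**Counting queries.** Assume all three events and fix $j$. Divide the run into at most $b+1$ periods in which $\mathcal B_j$, and hence its core, is constant. The vertices leaving $U_j$ in a period form an interval $I$ of $\prec_j$, and different periods give disjoint intervals. Within a period, $B\cap U_j$ takes at most $1+|B\cap I|$ values for each core block $B$. The number of queries about $j$ is therefore at most
$$2w\big(2pd+(b+1)(1+7\ln d)\big)=O(kpd\log^2d).$$
Sum over $j$ and add the $d$ queries that define $\hat\tau$. ∎

## B Proof of Lemma 4.2

The set $\mathrm{pa}(i)$ opens $i$. If $A\subseteq\mathrm{nd}(i)$ misses a parent $u$, then flipping $e_{ui}$ changes $s_i$ and leaves $Y_A$ unchanged, so $A$ does not open $i$. In both parts, admissibility will therefore follow from the computed scores.

**(a)** Choose $\mu$ and $a>0$ with $[\mu-2a,\mu+2a]$ in the domain of $\phi$. The function
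$$J(x,t)=\tfrac12\big(\phi(x+t)+\phi(x-t)\big)-\phi(x)$$
is continuous and strictly increasing in $t\ge0$, and vanishes at $t=0$. Put $\Delta=J(\mu,a)$ and $\tau=\min_\pm J(\mu\pm a,a/3)$.

Let $\mu_i=\mu+a(-1)^{s_i}$. Let $c_i$ map the values of $Y_i$ injectively into $[1,2]$, and let $\xi_i$ be fresh independent uniform signs. By the intermediate value theorem, there is $\beta_i\in(0,a/3]$ with $\mathbb EJ(\mu_i,\beta_ic_i(Y_i))=\tau$. Define
$$X_i=\mu_i+\beta_i\,\xi_i\,c_i(Y_i).$$
Since $|X_i-\mu_i|<a$, the value $X_i$ determines $\mu_i$, and then $(\xi_i,Y_i)$. It follows that $X$ is Markov with respect to $W$, and that $\mathbb E[X_i\mid X_A]=\mathbb E[\mu_i\mid Y_A]$. The latter equals $\mu_i$ if $A$ opens $i$, and $\mu$ otherwise.

We have $\mathbb E\phi(X_i)-\mathbb E\phi(\mu_i)=\tau$. When $s_i$ is uniform, we also have $\mathbb E\phi(\mu_i)-\phi(\mu)=\Delta$. This proves (a).

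**(b)** Fix $\epsilon>0$. Encode the values $g$ of the vector $G_i$ by distinct reals $c_i(g)$, each within $\epsilon$ of the corresponding $(-1)^{s_i}$. Partition $\mathbb R$ into cells of equal $N(0,\sigma^2)$ measure, indexed by the values of $R_i$. Decode a real $x$ as $(r,g)$, where $c_i(g)$ is the nearest codeword and $r$ is the cell of $x-c_i(g)$.

Let $f_i$ decode the parents, compute $G_i$ from the decoded contents, and return its codeword. Take $Z_i\sim N(0,\sigma^2)$, so that $S(i\mid\mathrm{pa}(i))=\sigma^2$.

Couple this model to the network by letting $R_i$ be the cell of $Z_i$. As $\sigma\to0$, with probability tending to one every $|Z_i|$ is below half the smallest spacing between codewords. On this event, induction shows that $X_i=c_i(G_i)+Z_i$ and that $X_i$ decodes to $Y_i$, for all $i$.

If $A$ opens $i$, then $s_i$ can thus be recovered from $X_A$ with probability $1-o(1)$. Otherwise $s_i$ is independent of $(Y_A,Z_A)$, because $Z_A$ is independent of the whole network given $R_A$. In that case $X_A$ agrees with a function of $(Y_A,Z_A)$ with probability $1-o(1)$. Hence
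$$\mathbb E\operatorname{var}\big((-1)^{s_i}\mid X_A\big)\to\mathbf 1\{A\text{ does not open }i\}.$$
Finally, $\|X_i-(-1)^{s_i}\|_{L^2}\le\epsilon+o(1)$, and the root mean squared prediction error is 1-Lipschitz in the predicted variable. Taking $\epsilon$ and then $\sigma$ small puts every score within $\min\{\eta/2,1/4\}$ of this indicator. This proves (b). ∎

## C A lemma on gradual revelation

By Lemma 4.2, we may assume that a query $(i,A)$ reveals only whether $A$ opens $i$. By averaging, it suffices to bound the success probability of deterministic algorithms on a random parity network.

We will specify *views* $V_0,\dots,V_n$ of the random instance. The view $V_0$ is trivial, and each view determines the earlier ones. A *simulator* keeps a *level*, initially 0. On each query it may first raise the level, using the whole instance. It halts if the level reaches $n$. Otherwise it answers using only the query and the view at its new level.

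**Lemma C.1.** *Let $0<\delta\le3/4$ and $\theta=1-\delta$. Suppose that for all $r<t\le n$ and every fixed query, a raise from $r$ to $t$ can occur only on an event $E$ that is determined by $V_t$ and satisfies*
$$\mathbb P(E\mid V_r)\le\begin{cases}\theta^{t-r-1}/n,&t<n,\\ \theta^{t-r-1},&t=n.\end{cases}$$
*Then a deterministic algorithm making $Q\le\delta^2n^2/16$ queries halts the simulator with probability at most $ne^{-\delta n/4}$.*

*Proof.* Fix the times of the raises and their sizes $\ell_1,\dots,\ell_u$, which sum to $n$. Under this schedule, the query causing the $j$th raise is a function of the view at level $\ell_1+\dots+\ell_{j-1}$. Successive conditioning bounds the probability of the schedule by
$$n\prod_{j=1}^u\frac{\theta^{\ell_j-1}}n=n\theta^{n/2}\prod_{j=1}^u\frac{\theta^{\ell_j/2-1}}n.$$
We have $\sum_{\ell\ge1}\theta^{\ell/2-1}=\theta^{-1/2}/(1-\theta^{1/2})\le4/\delta$. The sum over all schedules is therefore at most
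$$n\theta^{n/2}\Big(1+\frac4{\delta n}\Big)^Q\le n\exp\Big(-\frac{\delta n}2+\frac{4Q}{\delta n}\Big)\le ne^{-\delta n/4}.\qquad∎$$

## D Proof of Theorem 5.1

Let $d\ge12$, $L=\lceil d/2\rceil$ and $n=\lfloor d/8\rfloor$. Let $W$ be the complete DAG along a uniformly random order $\pi$.

Consider a vertex $i$ and an $L$-set $M\not\ni i$ whose last vertex $z$ comes after $i$. Give each $u\in M\setminus\{z\}$ a fresh bit $y(i,M,u)$, and let $z$ hold $s_i+\sum_uy(i,M,u)$. Doing this for all such pairs defines a parity network. In it, $A$ opens $i$ exactly when
$$\mathrm{pa}(i)\subseteq A,\quad\text{or}\quad |A|\ge L\text{ and }A\text{ contains a vertex after }i.$$
Sufficiency is clear. If the condition fails, flip $e_{ui}$ for a parent $u\notin A$. For each $M$ whose last vertex lies in $A$, also flip one bit $y(i,M,u')$ with $u'\notin A$. Such a bit exists because $|A|<L$ in that case. These flips change $s_i$ and preserve $Y_A$.

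Let $V_r$ list the first $r$ and last $r$ vertices of $\pi$. If $i$ is listed, the view determines the correct answer. For an unlisted $i$, the simulator at level $r$ acts as follows.

- If $|A|<L$, let $t$ be the smaller of $n$ and the position of $i$. If $\pi_{r+1},\dots,\pi_{t-1}$ all lie in $A$, raise the level to $t$. Otherwise answer "does not open".
- If $|A|\ge L$, define $t$ in the same way, counting positions from the end. If the vertices in positions $r+1,\dots,t-1$ from the end all lie outside $A$, raise the level to $t$. Otherwise answer "opens".

A raise to $t<n$ lists $i$, so all answers are correct.

Given $V_r$, at least $3d/4$ vertices remain in uniformly random order. The vertex $i$ has a specified position with probability at most $1/n$. Whether or not we condition on that position, $t-r-1$ other specified positions are filled from a given set of at most $d/2$ vertices with probability at most
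$$\Big(\frac{d/2}{3d/4-1}\Big)^{t-r-1}\le(3/4)^{t-r-1}.$$
Thus Lemma C.1 applies with $\delta=1/4$.

Suppose an algorithm outputs $\hat\pi$ after at most $n^2/256-n$ queries. Append the queries $(\hat\pi_t,\emptyset)$ for $t=1,\dots,n$. If $\hat\pi=\pi$, they bring the level to $n$. The success probability is therefore at most $ne^{-n/16}=o(1)$. ∎

## E Proof of Theorem 5.2

Take $d$ large. For $k\le11$, use a parity network on a random directed path. There are $d!$ possible sorts and each answer is one bit, so $\Omega(d\log d)$ queries are needed. For $k>\log d$, the result follows from the case $k=\lfloor\log d\rfloor$, where $d^{-12/(k+1)}\ge2^{-12}$.

So assume $12\le k\le\log d$, and put
$$\kappa=k-2,\qquad L=\big\lfloor\tfrac14d^{1-3/(k+1)}\big\rfloor,\qquad\lambda=L/d.$$
Let $m=2^D$ be the largest power of two not exceeding $L/\log^2d$. Set $n=m/2$, $F=\kappa m$ and $N=d-m(D+3)$. For large $d$,
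$$n(2\kappa+D+1)\le L/4,\qquad 2F+\kappa^2m\le L\le d/4,\qquad N\ge3d/4.\tag{1}$$

### E.1 The graph

**The spine.** The spine consists of vertices $v_1,\dots,v_N$. The parents of $v_t$ are the preceding $\min\{\kappa,t-1\}$ spine vertices, together with $v_{t-F}$ if $F<t\le2F$.

The sets $H_t=\{v_{t-\kappa+1},\dots,v_t\}$, for $\kappa\le t\le N$, are called *windows*. The window $H_{r\kappa}$ is *chunk* $r$. One further vertex, the *gate* $g$, has parent set $H_N$.

By (1), we can fix disjoint *committees* $C_1,\dots,C_m$, each consisting of $\kappa$ vertices $v_t$ with $t>2F$ and $t$ divisible by $\kappa$. A window contains at most one committee member.

**The tree.** Take a complete binary tree of height $D$, and call its positions *sites*. Initially each site is occupied by its own vertex. The $m$ vertices at the bottom are the *leaves*, and the others are the *hubs of stage 0*. The parents in $W$ of such a hub are the vertices at the two sites just below it.

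Choose a uniformly random order $a_1,\dots,a_m$ of the leaves. For $r=1,\dots,m$ in turn, new hubs $h_{r,0},\dots,h_{r,D}$ take over the sites on the path from the site of $a_r$ to the top. Displaced vertices remain in $W$ with their edges. Write $\rho_r=h_{r,D}$, and set
$$\begin{aligned}
\mathrm{pa}(h_{r,0})&=C_r\cup\{g\},\\
\mathrm{pa}(h_{r,j})&=C_r\cup\{\text{the current occupants of the two sites just below}\}\quad(1\le j\le D),\\
\mathrm{pa}(a_r)&=C_r\cup\{\rho_r\}.
\end{aligned}$$
*Stage* $r$ consists of the directed path $h_{r,0}\to\dots\to h_{r,D}\to a_r$.

There are $d$ vertices, each with at most $k$ parents. After every stage, the tree parents of each inner occupant are the two occupants below it. Hence the leaves that reach $\rho_r$ through hubs alone are exactly $a_{r+1},\dots,a_m$.

Edges between hubs go upward, and successive leaves on a directed path have decreasing indices. No edge returns from the tree to the spine or gate. So $W$ is acyclic, and **every topological sort lists the leaves as $a_m,\dots,a_1$.**

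**The labels.** Let $\mathcal A$ consist of the spine and the hubs of stages $1,\dots,m$. Label these vertices by a uniformly random bijection onto a fixed set of labels, independently of the leaf order. The gate has a fixed label. Leaves and hubs of stage 0 have fixed labels given by their sites.

### E.2 The network

Let $i$ be any vertex other than a hub of stage 0. For each $L$-set $M\subseteq\mathcal A$ and each $u\in M$, introduce an independent uniform bit $y(i,M,u)$. We call it a *pad for $i$, owned by $u$*. The *ciphertexts* of $i$ are
$$s_i+\sum_{u\in M}y(i,M,u),\qquad M\subseteq\mathcal A,\ |M|=L.$$
For $r\ge1$, let $K_r$ list all pads that are for, or owned by, a vertex of stage $r$.

A set of $\kappa$ vertices *shares* a message if $\kappa-1$ of them hold independent uniform masks, and the last holds the sum of the message and the masks. Besides edge bits and its own secret, each vertex holds the following data.

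1. Each vertex of $\mathcal A$ holds the pads it owns.
2. The committee $C_r$ shares $K_r$.
3. For $F\le t\le N$, the window $H_t$ shares a message $\Omega_t$. The message $\Omega_F$ lists the masks used in item 2 and all pads not owned by $v_1,\dots,v_F$. For $t>F$, the message $\Omega_t$ extends $\Omega_{t-1}$ by the secret of $v_t$. If $t\le2F$, it also includes the secret of $v_{t-F}$ and the pads owned by $v_{t-F}$.
4. Every vertex in a set $\Gamma(i)$ of *carriers* holds all ciphertexts of $i$.
   - If $i$ is on the spine or is the gate, the carriers are $g$ and all hubs of stages $1,\dots,m$.
   - If $i$ is in stage $r\ge1$, they are $i$, the later vertices on the path of stage $r$, and the hubs of stages $0,\dots,r-1$ whose sites lie above the site of $a_r$.
   - If $i$ is a hub of stage 0, then $\Gamma(i)=\emptyset$.

This is a parity network. The vertices $v_1,\dots,v_F$ draw their own pads. Each member of $H_F$ draws a fresh vector, and $\Omega_F$ is defined as the sum of these vectors. For $t>F$, the first $\kappa-1$ members of $H_t$ draw the masks for $\Omega_t$.

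The vertex $v_t$ reads these masks and $\Omega_{t-1}$ from its parents. It can therefore form $\Omega_t$, its share of $\Omega_t$, and its own pads. If $t>2F$, it knows all pads and can form its share of any $K_r$.

The gate reads $\Omega_N$ and forms the ciphertexts of the spine and of itself. A vertex of stage $r\ge1$ reads $K_r$ and forms its own pads and ciphertexts. Every other carrier copies the ciphertexts from a parent that is a carrier.

For a set $A$, let $\bar A$ consist of $A\cap\mathcal A$ and the hubs of all stages $r\ge1$ with $C_r\subseteq A$. We say that $(i,A)$ satisfies $(\star)$ if at least one of the following holds:

- $\mathrm{pa}(i)\subseteq A$;
- $A$ meets $\Gamma(i)$, and $|\bar A|\ge L$;
- $A$ meets $\Gamma(i)$, and $i$ is in a stage $r\ge1$ with $C_r\subseteq A$.

**Lemma E.1.** *If $(\star)$ holds, then $A$ opens $i$. The converse holds in each of the following cases:*

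(i) *$A$ contains no window $H_t$ with $t\ge F$;*

(ii) *$|A\cap\mathcal A|\ge L$ and $i$ is not on the spine.*

*Proof.* The contents $Y_A$ determine all pads owned by $\bar A$. If $C_r\subseteq A$, they also determine all pads for vertices of stage $r$. This proves the first claim.

Suppose $(\star)$ fails, and choose a parent $u\notin A$ of $i$. In case (ii), $A$ misses $\Gamma(i)$. Flipping $e_{ui}$ changes only the contents of $u$, $i$ and $\Gamma(i)$, so $A$ does not open $i$.

In case (i), $A$ lacks a share of each $\Omega_t$. Its shares of these messages are jointly uniform and independent of the edge bits, pads and committee masks, so we may discard them. We may then discard its shares of each $K_r$ with $C_r\not\subseteq A$, and replace each complete sharing by the message $K_r$. What remains is a function of the edge bits and pads, which are independent and uniform.

Flip $e_{ui}$. If $A$ misses $\Gamma(i)$, none of the remaining data changes. If $A$ meets $\Gamma(i)$, then $|\bar A|<L$, so for each $M$ we can also flip one pad $y(i,M,u')$ with $u'\notin\bar A$. The ciphertexts are then unchanged. Since $(\star)$ fails, no flipped pad is held by $A$ or belongs to a $K_r$ with $C_r\subseteq A$. Either way $s_i$ changes while the remaining data do not. ∎

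### E.3 The simulator

The view $V_r$ reveals the labels and roles of the vertices in chunks, committees and stages $1,\dots,r$. By (1), for $r\le n$ it reveals at most $L/4$ labels in $\mathcal A$. It determines $\mathrm{pa}(i)$ and $\Gamma(i)$ for $i$ in stages $0,\dots,r$. It also determines $\mathrm{pa}(i)$ for $i$ in a revealed chunk.

Define $\bar A_r$ like $\bar A$, using only the committees $C_1,\dots,C_r$. A query $(i,A)$ is *large* if $|A\cap\mathcal A|\ge3L/4$. Note that $|\bar A_r|\ge L$ implies that the query is large. Let $t(i)=n$ for the spine and the gate. For any other vertex, let $t(i)$ be the smaller of $n$ and its stage.

At level $r$, the simulator applies these rules:

- **(R1)** If the query is large, $t(i)>r$, and $A$ contains none of $\rho_{r+1},\dots,\rho_{t(i)-1}$, raise the level to $t(i)$.
- **(R2)** Otherwise, if $i$ is in chunk $r+1$, raise the level to $r+1$.

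Suppose the resulting level is $r'<n$. If $i$ is in one of the stages $0,\dots,r'$, the simulator answers by evaluating $(\star)$ with $\bar A_{r'}$ in place of $\bar A$. For any other $i$, it answers "opens" exactly when $|\bar A_{r'}|\ge L$, or when $i$ is in a revealed chunk and $\mathrm{pa}(i)\subseteq A$.

The *rank* of $C_q$ is $q$. The rank of a window is the index of the chunk containing its first vertex. A query made at level $r$ is *lucky* if $|A\cap\mathcal A|<L$ and $A$ contains a committee or window of rank greater than $r$.

**Lemma E.2.** *Every answer to a query that is not lucky is correct.*

*Proof.* Let $r$ and $r'<n$ be the old and new levels. If $|A\cap\mathcal A|<L$, then $\bar A=\bar A_{r'}$. Case (i) of Lemma E.1 also holds, since windows $H_t$ with $t\ge F$ have rank at least $m$. If $|A\cap\mathcal A|\ge L$, then both $\bar A$ and $\bar A_{r'}$ have size at least $L$, and case (ii) holds for vertices off the spine. This settles the vertices in stages $0,\dots,r'$.

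For any other $i$, we have $t(i)>r$ and (R1) did not apply. If $|\bar A_{r'}|\ge L$, the query is large, so $A$ contains some $\rho_q$ with $r<q<t(i)$. This vertex is a carrier of $i$, so $A$ opens $i$.

If $|\bar A_{r'}|<L$, then $|\bar A|<L$, and $A$ opens $i$ exactly when $(\star)$ holds. For $i$ in a stage $q>r'$, it fails because $C_q\not\subseteq A$. For the spine and the gate, it reduces to $\mathrm{pa}(i)\subseteq A$, which the simulator checks if $i$ is in a revealed chunk. Otherwise, by (R2), $i$ is the gate or lies beyond chunk $r+1$. Its parents then include a window of rank greater than $r$, so $\mathrm{pa}(i)\not\subseteq A$. ∎

**Lemma E.3.** *In a simulated run with $Q$ queries, the probability of a lucky query is at most $dQ(2\lambda)^{\kappa-1}$.*

*Proof.* Fix a committee or window $H$ of rank $q$, and put $r=\min\{q,n\}-1$. A query can be lucky on account of $H$ only if it is made at a level at most $r$.

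Condition on $V_r$, the entire leaf order, and the labels of all hubs. Modify the simulator to ignore raises to levels above $r$. The modified run is determined by the conditioned data. It includes every query that the original run makes at a level at most $r$.

The remaining labels, at least $N-L/4\ge d/2$ of them, are uniformly distributed over the remaining spine vertices. These vertices include at least $\kappa-1$ members of $H$. A fixed query with $|A\cap\mathcal A|<L$ thus contains $H$ with probability at most $(2\lambda)^{\kappa-1}$. Sum over the $Q$ queries and the at most $N+m\le d$ choices of $H$. ∎

**Lemma E.4.** *The simulator satisfies the hypothesis of Lemma C.1 with $\delta=\lambda/2$.*

*Proof.* Given $V_r$, the remaining $m-r\ge n$ leaves are in uniformly random order. Independently, the remaining labels of $\mathcal A$ are uniformly assigned. Their number lies between $d/2$ and $d$.

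A raise to $t<n$ requires $i$ to be in stage $t$ or chunk $t$. For a leaf this has probability at most $1/n$. For a label in $\mathcal A$ it has probability at most $2(D+1+\kappa)/d$, which is at most $1/n$ by (1). For other vertices it is impossible.

A raise to $t>r+1$ also requires a large query that avoids $\rho_{r+1},\dots,\rho_{t-1}$. A large query contains at least $L/2$ unrevealed labels of $\mathcal A$, none equal to $i$. Whether or not we condition on the role of $i$, it avoids these vertices with probability at most $(1-\lambda/2)^{t-r-1}$.

All these necessary conditions are determined by $V_t$. ∎

### E.4 Conclusion

Put $Q=\lfloor\lambda^2n^2/64\rfloor$. Since $\lambda=\Theta(d^{-3/(k+1)})$ and $n=\Theta(\lambda d/\log^2d)$,
$$Q=\Theta\big(d^{\,2-12/(k+1)}/\log^4d\big).$$
Because $k\ge12$, we have $n=o(Q)$ and $\lambda n=\Omega(d^{7/13}/\log^2d)$.

Consider an algorithm that makes at most $Q-n$ queries. Read the last $n$ leaves of its output in reverse, as $\hat a_1,\dots,\hat a_n$, and append the large queries $(\hat a_r,\mathcal A)$ for $r=1,\dots,n$. If the output is a topological sort, then $\hat a_r=a_r$, and (R1) brings the level to $n$.

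By Lemma E.2, the real and simulated runs agree until a lucky query occurs or the simulator halts. Success in the real run therefore implies one of these two events in the simulated run. By Lemmas E.3, E.4 and C.1, the success probability is at most
$$dQ(2\lambda)^{\kappa-1}+ne^{-\lambda n/8}.$$
The second term is $o(1)$. For the first, $Q\le\lambda^4d^2$ and $\kappa+3=k+1$ give
$$dQ(2\lambda)^{\kappa-1}\le d^3(2\lambda)^{k+1}\le2^{-(k+1)}.$$
The success probability is thus below $1/2$ for large $d$, which proves Theorem 5.2. ∎
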